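\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mani}{\mathcal{M}}
\newcommand{\Real}{\mathrm{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Deep neural networks of near-optimal size can stably solve\\ non-linear inverse problems at every noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
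\maketitle

\begin{abstract}
We consider inverse problems whose exact data fill a $d$-dimensional manifold in $\R^D$, covered by $M$ charts, on which the inverse operator is Lipschitz continuous. Lerma Pineda and Petersen constructed ReLU networks that approximate such an inverse to accuracy $\epsilon$ and dampen Gaussian noise. Their noise has to be shorter than the radius of a chart, and their networks have size exponential in $D$. We construct a single network that dampens the noise energy by a factor of order $(d+\log M)/D$ at every noise level, without remainder terms. For fixed chart parameters it has $\mathcal{O}(D+\epsilon^{-d/2})$ weights. Both the factor and the size are optimal. We also determine the cost of any prescribed dampening factor $\theta$: at logarithmic depth, and up to logarithmic factors, it is $M/\theta$ weights on top of those needed for approximation. This cost is unavoidable even for smooth bi-Lipschitz forward operators and arbitrary real weights.
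\end{abstract}

\section{Introduction}

Neural networks are widely used to recover an unknown $t$ from inaccurate measurements of $F(t)$, where $F$ is a non-linear forward operator \cite{arridge}. Such problems are usually ill-posed. Many of them become Lipschitz stable once $t$ is confined to a compact $d$-dimensional set and a large enough number $D$ of measurements is taken \cite{alberti}. The exact data then form a $d$-dimensional manifold $\mani\subset\R^D$, and one has to evaluate the Lipschitz function $f=F^{-1}$ at a point $x\in\mani$ of which only a perturbation $x+\eta$ is known.

Lerma Pineda and Petersen \cite[Theorem 3.9]{LP} proved that a network can do this while discarding most of the noise. Suppose that $\mani$ is covered by $M$ charts of radius $\delta$, that $f\colon\mani\to[0,1]^q$ is $C$-Lipschitz, and that $\eta\sim N(0,\sigma^2I_D)$. They construct a network $\Phi$ whose realization $\Real(\Phi)$ is $\epsilon$-close to $f$ on $\mani$ and satisfies
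\begin{equation}\label{eq:LP}
\E\sup_{x\in\mani}|\Real(\Phi)(x+\eta)-\Real(\Phi)(x)|^2\le cC^2\sigma^2(d+\log M)+8\epsilon^2+2De^{-r_0^2/(2\sigma^2)}\quad\text{for }\sigma\le r_0 .
\end{equation}
The first term does not grow with $D$, although $\E|\eta|^2=D\sigma^2$ does. The other parts of the result deteriorate with $D$. The proof gives $r_0=\min\{\delta/(2\sqrt D),1\}$, and for fixed $\sigma$ the last term diverges as $D\to\infty$. The size is $\mathcal{O}(qM^{d+1}\epsilon^{-d})$ plus a term that counts the nodes of a $D$-dimensional grid near $\mani$, of which there are at least $2^D$.

This raises two questions. Can networks of moderate size dampen noise that is much larger than the manifold? And how many weights does a given amount of dampening cost?

\subsection{Our contribution}

The following is a simplified form of our answers. The precise statements are Theorems \ref{thm:main}, \ref{thm:tradeoff} and \ref{thm:lower} and Corollary \ref{cor:law}.

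\begin{theorem}\label{thm:intro}
Let $\mani$, $f$ and $\eta$ be as above, let $\epsilon>0$, and put $V=M\max\{1,C\delta/\epsilon\}^d$. Below, $c$ is universal and the implicit constants depend on $d$ and $q$ only.
\begin{enumerate}
\item There is a network $\Phi$ with $\mathcal{O}(DM+M\log M+\sqrt V)$ weights whose realization is $\epsilon$-close to $f$ on $\mani$ and satisfies
\[
\E\sup_{x\in\mani}|\Real(\Phi)(x+\eta)-\Real(\Phi)(x)|^2\le cC^2\,\frac{d+\log M}{D}\,\E|\eta|^2\qquad\text{for all }\sigma>0 .
\]
The same can be achieved with $\log_2d+c$ layers and $\mathcal{O}(DM+M^2+V)$ weights.
\item If $(d+\log M)/D\le\theta\le1$, then a network of logarithmic depth with $\mathcal{O}((M/\theta+V)\log^3(3DV))$ weights recovers $f$ with root mean square error at most $\epsilon+cC(\theta\,\E|\eta|^2)^{1/2}$, for all $\sigma\ge0$.
\item In the parameter range \eqref{eq:range}, no reconstruction method improves on the order $(d+\log M)/D$ in the worst case. The size $M/\theta+V$ is necessary at logarithmic depth, up to logarithmic factors. For fixed $M$, $\delta$ and $C$, the size $D+\epsilon^{-d/2}$ in the first statement is necessary at every depth.
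\end{enumerate}
\end{theorem}

Under the hypotheses of \cite{LP}, the first statement removes the restriction on $\sigma$ and both remainder terms from \eqref{eq:LP}. It makes the size linear in $D$, and it replaces $M^{d+1}\epsilon^{-d}$ by $\sqrt M\epsilon^{-d/2}$. The other two statements separate the cost of accuracy, which is $V$, from the cost of dampening, which is $1/\theta$ per chart.

We sketch the ideas of the proofs. The restriction on $\sigma$ in \eqref{eq:LP} comes from a partition of unity supported in a thin tube around $\mani$. We use a softened Voronoi partition of the whole space instead. Differences of squared distances to the chart centres are affine functions. Our network therefore sees the noise only through the $M$ tangent spaces and the directions that join two centres. To avoid a remainder of order $\epsilon$, we keep control of Lipschitz constants in every step, including the step that gives the rate $\epsilon^{-d/2}$. For the second statement, we apply this construction to several sparse random compressions of the data and take a median.

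For the lower bound $M/\theta$, we build a forward operator with many flat pieces that point in independent random directions. Near each piece we draw about $1/\theta$ Gaussian points and label them with random signs. We then couple the operator to the labels so that each point is, exactly in distribution, a noisy measurement of a parameter that encodes its label. Networks that dampen the noise must therefore be able to fit about $M/\theta$ random labels.

\subsection{Related work}

\subsubsection{Noise dampening by neural networks}
The closest result is \eqref{eq:LP}, and our setting is taken from \cite{LP}. Heckel, Huang, Hand and Voroninski \cite{heckel} obtained dampening of order $d/D$, up to logarithms, for network priors. Cloninger and Klock \cite{CK} approximate functions of the nearest-point projection onto a manifold within its reach. Recently, Yan, Lai and Liao \cite{YLL} proved generalization bounds for denoising autoencoders that contain the factor $d/D$. They assume that $(\E|\eta|^2)^{1/2}$ is below the reach, their bound has a tail term, and their network size is a product of $D$ and a power of the sample size. Their error is averaged over the manifold, whereas ours is uniform.

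\subsubsection{Approximation on manifolds without noise}
Charts and partitions of unity are standard tools in this area \cite{shaham,SH}. Random projections are used in \cite{SYZ,KWI}. The rate $\epsilon^{-d/2}$ on cubes is due to Yarotsky \cite{Y18}, and we use the version of Shen, Yang and Zhang \cite{SYZ}. Nagler and Langer \cite{NL} obtain such rates on sets of low Minkowski dimension, with constants that depend on $D$. Lipschitz-preserving approximation at the rate $\epsilon^{-d}$ is treated in \cite{HGK}. These works do not establish a dampening estimate.

\subsubsection{Model size and robustness}
Bubeck and Sellke \cite{BS} relate the number of parameters of an interpolating model to its Lipschitz constant. The papers \cite{EYS,KMY} study the memorization of finite sets under adversarial perturbations, and also trade robustness for size through random projections. It is known that estimating a small correlation $\rho$ takes about $\rho^{-2}$ bits of communication \cite{HLPS}, and related information bounds hold for learning clustered data \cite{brown,FKL}. Our bound $M/\theta$ reflects a similar effect. It concerns networks with arbitrary real weights, whose information content is unbounded.

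\subsection{Outline}
Section \ref{sec:adm} describes the sets of exact data that we allow. Section \ref{sec:approx} contains the constructions, and Section \ref{sec:lower} the lower bounds.

\section{Admissible inverse problems}\label{sec:adm}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_r(x)$ for open balls. The letter $c$ denotes universal positive constants, while $c_d$ and $c_{d,q}$ depend only on their subscripts. Their values may change from one occurrence to the next. We often use the following volume bounds. In a $d$-dimensional ball of radius $R$, a $\rho$-separated set has at most $(1+2R/\rho)^d$ points, and a maximal one has at least $(R/\rho)^d$ points.

\begin{definition}\label{def:covered}
Let $M,d\in\N$ and $\delta>0$. A set $\mani\subset\R^D$ is \emph{$(M,\delta)$-covered in dimension $d$} if there are centres $y_1,\dots,y_M\in\mani$ and orthogonal projections $P_i$ onto linear subspaces $T_i$ of dimension at most $d$ such that
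\[
\mani\subset\bigcup_{i=1}^MB_{\delta/4}(y_i),\qquad |x-x'|\le2|P_i(x-x')|\quad\text{for all $i$ and all }x,x'\in\mani\cap B_\delta(y_i).
\]
It is \emph{weakly} $(M,\delta)$-covered if this holds with $\delta/3$ and $3$ in place of $\delta/4$ and $2$. In both cases we define the seminorm
\[
\|\eta\|_*=\max\Big\{\max_i|P_i\eta|,\ \max_{y_i\ne y_j}\frac{|\langle\eta,y_i-y_j\rangle|}{|y_i-y_j|}\Big\}\le|\eta| .
\]
\end{definition}

If $\mani$ is a $d$-dimensional submanifold and $T_i$ is its tangent space at $y_i$, we speak of an \emph{$(M,\delta)$-covered submanifold}. This is the hypothesis of \cite[Definition 3.8]{LP}. It is verified in \cite[Section 2]{LP} for the transmissivity, Euler--Bernoulli, Volterra--Hammerstein and gravimetric problems. The next criterion gives parameters that do not depend on $D$.

\begin{proposition}\label{prop:forward}
Let $B\subset\R^d$ be an open ball of radius $R$. Let $F\colon B\to\R^D$ be injective and $C^1$, let $F$ and $F^{-1}$ be $\lambda$-Lipschitz, and let $F'$ be $\kappa$-Lipschitz. If $2\kappa\lambda^2\delta\le1$ and $M\ge(1+8\lambda R/\delta)^d$, then $F(B)$ is an $(M,\delta)$-covered submanifold.
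\end{proposition}

\begin{proof}
Take $y_i=F(t_i)$, where the $t_i$ form a maximal $\delta/(4\lambda)$-separated subset of $B$. If $x=F(t)$ and $x'=F(t')$ lie in $B_\delta(y_i)$, then $t,t'\in B_{\lambda\delta}(t_i)$. Hence
\[
|x-x'-F'(t_i)(t-t')|\le\kappa\lambda\delta|t-t'|\le|x-x'|/2 .
\]
So $x-x'$ is within $|x-x'|/2$ of $T_i=\ran F'(t_i)$.
\end{proof}

We call a random vector $\eta$ \emph{$\sigma$-subgaussian} if $\E e^{\langle u,\eta\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. This includes $N(0,\sigma^2I_D)$, and the coordinates need not be independent.

\begin{lemma}\label{lem:noise}
If $\eta$ is $\sigma$-subgaussian, then $\E\|\eta\|_*^2\le8\sigma^2(d+\log M)$.
\end{lemma}

\begin{proof}
Let $P$ be an orthogonal projection of rank at most $d$, and let $g$ be an independent standard Gaussian vector. Then
$\E e^{|P\eta|^2/(4\sigma^2)}=\E e^{\langle Pg,\eta\rangle/(\sqrt2\sigma)}\le\E e^{|Pg|^2/4}\le2^{d/2}$.
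The seminorm is a maximum of $|P\eta|$ over at most $M^2$ such projections. By Jensen's inequality, $\E\|\eta\|_*^2\le4\sigma^2\log(M^22^{d/2})$.
\end{proof}

\section{Approximation of Lipschitz functions by noise-dampening neural networks}\label{sec:approx}

\begin{definition}[\cite{PV}]
A \emph{neural network (NN)} is a sequence $\Phi=((A_1,b_1),\dots,(A_L,b_L))$ of matrices and vectors of compatible sizes. Its \emph{realization} $\Real(\Phi)$ is the composition of the maps $x\mapsto A_lx+b_l$, with $\varrho(t)=\max\{0,t\}$ applied coordinatewise between consecutive maps. It has $L(\Phi)=L$ \emph{layers}. Its \emph{number of weights} $W(\Phi)$ is the total number of non-zero entries of the $A_l$ and $b_l$.
\end{definition}

\subsection{ReLU calculus}

We use the rules of \cite[Section 2]{PV} without comment. Two NNs can be composed by adding their depths and at most doubling the sum of their weights. NNs of equal depth can be run in parallel by adding their weights. Passing $n$ numbers through $L$ layers takes at most $2nL$ weights. Moreover, a binary tree computes the maximum or minimum of $n$ numbers with $\lceil\log_2n\rceil+1$ layers and $cn$ weights. We also need the following approximation theorem.

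\begin{theorem}[{\cite[Theorem 1.1]{SYZ}}]\label{thm:SYZ}
For all $N_0,L_0\in\N$, every $1$-Lipschitz function $[0,1]^d\to\R$ is uniformly within $19\sqrt d\,(N_0L_0)^{-2/d}$ of the realization of a NN with at most $c_dL_0$ layers and at most $c_dN_0$ neurons in each layer.
\end{theorem}

The next lemma is Yarotsky's multiplication network \cite{Y17}, with the derivative estimate used in \cite{GKP}.

\begin{lemma}\label{lem:mult}
Let $\tau\in(0,1]$. There is a function $\mu$ on $[0,1]\times[-2,2]^q$ with $\mu(0,b)=0$ such that $e(a,b)=\mu(a,b)-ab$ satisfies
\[
|e(a,b)|\le\sqrt q\,\tau^2,\qquad|e(a,b)-e(a',b')|\le\tau\big(\sqrt q\,|a-a'|+|b-b'|\big).
\]
It is realized by a NN with $c$ layers and $cq/\tau$ weights, and also by a NN with $c\log(2/\tau)$ layers and $cq\log(2/\tau)$ weights.
\end{lemma}

\begin{proof}
Choose $j$ with $\tau/2<2^{-j}\le\tau$. Let $S$ be the piecewise linear interpolant of $t^2$ on $[-2,2]$ with nodes in $2^{-j}\Z$. Then $S$ is even, and $S(t)-t^2$ is $\tau$-Lipschitz with values in $[0,\tau^2/4]$. The function $S$ has $c/\tau$ knots. By \cite[Proposition 2]{Y17}, it can also be computed from iterates of the tent map with $c(j+1)$ layers and weights. Put $\mu(a,b)_l=S((a+b_l)/2)-S((a-b_l)/2)$.
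\end{proof}

Theorem \ref{thm:SYZ} gives no control of the Lipschitz constant of the network. We recover this control by evaluating the network at grid points only and interpolating. The splitting of the grid into $3^d$ subgrids is borrowed from \cite{Y18}.

\begin{lemma}\label{lem:cube}
Let $g\colon\R^d\to\R^q$ be $1$-Lipschitz, let $N\in\N$, and let $\Omega=[0,N]^d$. There is a NN whose realization $\hat g$ is $3$-Lipschitz on $\Omega$ and satisfies $|\hat g-g|\le1$ on $\Omega$. It can be chosen with either
\begin{enumerate}[(a)]
\item at most $\log_2d+c$ layers and $c_dqN^d$ weights, or
\item at most $c_{d,q}(\ell+\log N)$ layers and $c_{d,q}N^d/\ell$ weights, for any given $\ell\in[1,N^{d/2}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $g(0)=0$. Let $\bar g$ be the convolution of $g$ with a fixed smooth probability density supported in $B_{1/4}(0)$. Then $\bar g$ is $1$-Lipschitz, $|\bar g-g|\le1/4$, and $\bar g'$ is $c_d$-Lipschitz.

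For $1/h\in\N$, let $Iv=\sum_{z\in\Omega\cap h\Z^d}v(z)\varphi_z$ be the piecewise linear interpolant of $v$ on the Kuhn triangulation of $\Omega$ with mesh size $h$. Here
\[
\varphi_z(t)=\varphi((t-z)/h),\qquad\varphi(u)=\varrho\big(1-\max\{0,u_1,\dots,u_d\}+\min\{0,u_1,\dots,u_d\}\big).
\]
On each simplex, every partial derivative of $Iv$ is a difference quotient of $v$ along an edge of length $h$. Hence $Iv$ has Lipschitz constant at most $2\sqrt d\sup_\Omega|v|/h$, and $I\bar g$ has Lipschitz constant at most $1+c_dh$. Also $|I\bar g-\bar g|\le\sqrt d\,h$. Fix $h$, depending only on $d$, such that $I\bar g$ is $3/2$-Lipschitz and $|I\bar g-g|\le1/2$. Then $\hat g=I\bar g$ proves (a).

For (b), apply Theorem \ref{thm:SYZ} to each coordinate of $\bar g$, rescaled to the unit cube, with $L_0=\lceil\ell\rceil$ and $N_0=\lceil c_{d,q}N^{d/2}/\ell\rceil$. This gives a realization $\Psi$ with $c_d\ell$ layers, $c_{d,q}N^d/\ell$ weights, and $|\Psi-\bar g|\le h/(4\sqrt d)$ on $\Omega$. Thus $I\Psi$ is $2$-Lipschitz and $|I\Psi-g|\le3/4$. After clipping the input of $\Psi$ to $\Omega$, we have $|\Psi|\le A:=\sqrt dN+1$ everywhere.

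For $j\in\Z$, let $p_j(s)=\varrho(1-\dist(s/h-j,3\Z))$. On $[0,N]$, this function is computed from an iterated tent map with $c_d\log(2N)$ layers and weights. For $r\in\{0,1,2\}^d$, put
\[
Z_r(t)=\big(t_l-hp_{r_l+1}(t_l)+hp_{r_l-1}(t_l)\big)_{l=1}^d,\qquad
\psi_r(t)=\min\Big\{\varphi\Big(\frac{t-Z_r(t)}h\Big),p_{r_1}(t_1),\dots,p_{r_d}(t_d)\Big\}.
\]
On each cube $z+[-h,h]^d$ with $z\in h(r+3\Z^d)$, we have $Z_r=z$. There we also have $\psi_r=\varphi_z$, because $\varphi(u)\le1-|u_l|$ on $[-1,1]^d$. Outside these cubes, $\psi_r=0$. Since $\mu(0,\cdot)=0$, it follows that on $\Omega$
\[
\hat g:=A\sum_r\mu\big(\psi_r,(\Psi\circ Z_r)/A\big)=I\Psi+A\sum_{z\in\Omega\cap h\Z^d}e\big(\varphi_z,\Psi(z)/A\big).
\]
At most $d+1$ terms of the last sum are non-zero on any simplex. So both the supremum and the Lipschitz constant of $\hat g-I\Psi$ are at most $c_{d,q}N\tau$. Choose $\tau$ to make this $1/4$, and use the second NN of Lemma \ref{lem:mult}. Apart from the $3^d$ copies of $\Psi$, we need $c_{d,q}(\ell+\log(2N))\le c_{d,q}N^d/\ell$ weights.
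\end{proof}

\subsection{Robust approximation at every noise level}

We now state the main result.

\begin{theorem}\label{thm:main}
Let $\mani\subset\R^D$ be weakly $(M,\delta)$-covered in dimension $d$, let $f\colon\mani\to\R^q$ be $C$-Lipschitz, let $\epsilon>0$, and put $V=M\max\{1,C\delta/\epsilon\}^d$. There is a NN $\Phi$ such that, for all $x\in\mani$ and all $\eta\in\R^D$,
\begin{equation}\label{eq:pathwise}
|\Real(\Phi)(x)-f(x)|\le\epsilon,\qquad|\Real(\Phi)(x+\eta)-\Real(\Phi)(x)|\le75\,C\,\|\eta\|_* .
\end{equation}
In particular, for every $\sigma>0$ and every $\sigma$-subgaussian $\eta$,
\begin{equation}\label{eq:damp}
\E\sup_{x\in\mani}|\Real(\Phi)(x+\eta)-\Real(\Phi)(x)|^2\le cC^2\sigma^2(d+\log M).
\end{equation}
The NN can be chosen to satisfy either
\begin{enumerate}[(a)]
\item $L(\Phi)\le\log_2d+c$ and $W(\Phi)\le c\,dDM+c_d(qV+M^2+q^{3/2})$, or
\item $L(\Phi)\le c_{d,q}(\ell+\log V)$ and $W(\Phi)\le c\,dDM+c_{d,q}(V/\ell+M\log(2M))$, for any given $\ell\in[1,\sqrt V]$.
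\end{enumerate}
If $f$ takes values in $[0,1]^q$, then $\Real(\Phi)$ can be chosen to do so as well.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Variant (a) contains \cite[Theorem 3.9]{LP}, although our numerical constant in \eqref{eq:damp} is larger than the one computed there. Variant (b) with $\ell=\sqrt V$ gives the first size bound of Theorem \ref{thm:intro}.
\item Let $F_D$ consist of $D$ point samples. Suppose that $D^{-1/2}F_D$ satisfies Proposition \ref{prop:forward} with $R,\lambda,\kappa$ independent of $D$. Then $M$ and $C\delta$ are bounded, and $C=\lambda D^{-1/2}$. So $\mathcal{O}(D+\epsilon^{-d/2})$ weights give a mean squared error $\mathcal{O}(\epsilon^2+\sigma^2/D)$. At any fixed noise level per sample, the effect of the noise vanishes as $D\to\infty$.
\item The theorem also applies to an arbitrary bounded set. A maximal $\delta$-separated subset with $M$ points is $(M,\delta)$-covered with $T_i=\{0\}$. Take $\delta=\epsilon/(77C)$, and apply (b) to this subset with $d=1$ and accuracy $C\delta$. We obtain $|\Real(\Phi)(x+\eta)-f(x)|\le\epsilon+75C\|\eta\|_*$ on the whole set, with $c_qM(D+\log M)$ weights.
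\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Estimate \eqref{eq:damp} follows from \eqref{eq:pathwise} and Lemma \ref{lem:noise}. The last assertion follows by clipping the output, which is a $1$-Lipschitz operation. After rescaling input and output, we may assume $C=\delta=1$. Put
\[
\Delta=73^d,\qquad\beta=\frac1{2\cdot24^2},\qquad\Gamma=\frac{4\Delta^3}\beta,\qquad\rho=\min\Big\{\frac\epsilon2,\frac1\Gamma\Big\},\qquad\tau=\min\Big\{\rho,\frac1{2\Gamma\sqrt q}\Big\}.
\]

\emph{Step 1: Thinning and colouring the centres.}
Keep a maximal $1/12$-separated subset of the centres and call it $y_1,\dots,y_m$. Every point of $\mani$ has distance less than $5/12$ from one of them. The map $y\mapsto P_i(y-y_i)$ sends the retained centres in $B_1(y_i)$ to a $1/36$-separated subset of the unit ball of $T_i$. So there are at most $\Delta$ of them. By greedy colouring, we split $\{1,\dots,m\}$ into classes $I_1,\dots,I_\Delta$ such that distinct centres in one class have distance at least $1$.

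\emph{Step 2: A partition of unity on $\R^D$.}
Consider the affine functions $s_i(y)=2\langle y,y_i\rangle-|y_i|^2$, and put $v_i=\max_js_j-s_i$. Define
\[
u_i=\sum_j\varrho(s_j-s_i)\quad\text{in case (a)},\qquad u_i=\max_j(s_j-s_i)\quad\text{in case (b)}.
\]
In both cases $u_i\ge v_i$, and $u_i=0$ where $v_i=0$. Put
\[
a_i=\varrho(1-u_i/\beta),\qquad\phi_i=\min\Big\{1,\sum_{j\le i}a_j\Big\}-\min\Big\{1,\sum_{j<i}a_j\Big\}.
\]
At every point, some $a_i$ equals $1$. Hence $0\le\phi_i\le a_i$ and $\sum_i\phi_i=1$ on $\R^D$. We claim that, for $x\in\mani$ and $y\in\R^D$,
\begin{equation}\label{eq:local}
v_i(y)\le2\beta\quad\Longrightarrow\quad|x-y_i|<\tfrac{11}{24}+2\|y-x\|_* .
\end{equation}
Choose $j$ with $\alpha':=|x-y_j|<5/12$, and write $\alpha=|x-y_i|$ and $b=\|y-x\|_*$. Since $|y_i-y_j|\le\alpha+\alpha'$,
\[
2\beta\ge s_j(y)-s_i(y)=\alpha^2-\alpha'^2+2\langle y-x,y_j-y_i\rangle\ge(\alpha+\alpha')(\alpha-\alpha'-2b).
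\]
The first factor is at least as large as the second. Therefore $\alpha-\alpha'-2b\le\sqrt{2\beta}=1/24$, which proves \eqref{eq:local}.

\emph{Step 3: One function for all charts.}
Let $K=4\lceil M^{1/d}\rceil$, and choose distinct points $o_1,\dots,o_m$ in $(2+4\Z)^d\cap[0,K]^d$. Choose linear maps $Q_i\colon\R^D\to\R^d$ with $|Q_iv|=|P_iv|$ for all $v$, and put $\pi_i(y)=o_i+Q_i(y-y_i)$. Define
\[
g(\pi_i(x))=f(x)-f(y_i)\qquad\text{for }x\in\mani\cap B_1(y_i),\ i\le m .
\]
On each of these $m$ pieces, $g$ is well defined and $3$-Lipschitz, and $|g|\le1$. Different pieces have distance at least $2$, so $g$ is $3$-Lipschitz on their union. By Kirszbraun's theorem, followed by projection onto the unit ball, $g$ extends to a $3$-Lipschitz function on $\R^d$ with $|g|\le1$.

Apply Lemma \ref{lem:cube} to $t\mapsto g(\rho t/3)/\rho$ with $N=\lceil3K/\rho\rceil$, and note that $V\le N^d\le c_dV$. Undo the scaling and clip the input to $[0,K]^d$. The resulting realization $\hat g$ is $9$-Lipschitz on $\R^d$, is bounded by $1+\rho$, and satisfies $|\hat g-g|\le\rho$ on $[0,K]^d$.

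\emph{Step 4: The network.}
With coordinatewise minima, and with $\mu$ from Lemma \ref{lem:mult}, define
\begin{gather*}
t_k(y)=\sum_{i\in I_k}\min\big\{\varrho(\pi_i(y)),\,K\varrho(2-u_i(y)/\beta)\big\},\\
H(y)=\sum_{i=1}^m\phi_i(y)f(y_i)+\sum_{k=1}^\Delta\mu\Big(\sum_{i\in I_k}\phi_i(y),\ \hat g(t_k(y))\Big).
\end{gather*}
The function $H$ will be $\Real(\Phi)$. A first layer with at most $(d+1)(D+1)M$ weights computes all $s_i$ and $\pi_i$, and the input is not used again.

In case (a), all $\phi_i$ and $t_k$ are then computed with $c$ layers and $c(M^2+dM)$ weights. In case (b), we compute $\max_js_j$ once, and we obtain the partial sums of the $a_j$ by repeatedly doubling the summation range. This takes $c\log(2M)$ layers and $cdM\log(2M)$ weights.

What remains consists of $cqM$ weights for the first sum in $H$, of $\Delta$ copies of $\hat g$ and of $\mu$, and of passing $q+\Delta$ numbers alongside them. In case (a), we use the first NN of Lemma \ref{lem:mult}, which has $cq/\tau\le c_d(qV+q^{3/2})$ weights. In case (b), we use the second one. Together with Lemma \ref{lem:cube}, this gives the stated sizes.

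\emph{Step 5: Accuracy and small perturbations.}
Fix $x\in\mani$, and let
\[
J=\{i:|x-y_i|<1/2\},\qquad Y=\{y\in\R^D:\|y-x\|_*\le1/48\}.
\]
The elements of $J$ have distinct colours, so $|J|\le\Delta$. Let $y\in Y$. For $i\notin J$, \eqref{eq:local} gives $u_i(y)\ge v_i(y)>2\beta$. Then $a_i(y)$, $\phi_i(y)$ and the $i$-th summand of $t_k(y)$ vanish. If $i\in J\cap I_k$ and $\phi_i(y)>0$, then $u_i(y)<\beta$ and $\pi_i(y)\in B_1(o_i)\subset[0,K]^d$, so $t_k(y)=\pi_i(y)$. Since $\mu(0,\cdot)=0$, we obtain
\begin{equation}\label{eq:rep}
H(y)=\sum_{i\in J}\phi_i(y)f_i(y)+\sum_{i\in J}e\big(\phi_i(y),\hat g(\pi_i(y))\big),\qquad f_i:=f(y_i)+\hat g\circ\pi_i .
\end{equation}
For $i\in J$, we have $|f_i(x)-f(x)|\le\rho$ and $|f_i(y)-f_i(x)|\le9\|y-x\|_*$. In particular,
\begin{equation}\label{eq:acc}
|H(x)-f(x)|\le\rho+\Delta\sqrt q\,\tau^2\le2\rho\le\epsilon .
\end{equation}

For $i\in J$ and $y\in Y$, the value $a_i(y)$ does not change if the index $j$ in the definition of $u_i$ is restricted to $J$. Indeed, every maximizer of $j\mapsto s_j(y)$ lies in $J$, which settles case (b). In case (a), a term with $j\notin J$ is non-zero only if $v_i(y)>v_j(y)>2\beta$. The term of a maximizer then already forces $a_i(y)=0$.

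Now let $y=x+\eta\in Y$. Since $|y_i-y_j|<1$ for $i,j\in J$, we get $|a_i(y)-a_i(x)|\le2\Delta\|\eta\|_*/\beta$. Consequently,
\[
\sum_{i\in J}|\phi_i(y)-\phi_i(x)|\le2\Delta\sum_{j\in J}|a_j(y)-a_j(x)|\le\Gamma\|\eta\|_* .
\]
Between $x$ and $y$, the first sum in \eqref{eq:rep} changes by
\[
\sum_{i\in J}\phi_i(y)\big(f_i(y)-f_i(x)\big)+\sum_{i\in J}\big(\phi_i(y)-\phi_i(x)\big)\big(f_i(x)-f(x)\big),
\]
where we used $\sum_{i\in J}\phi_i=1$ at both points. This has norm at most $(9+\rho\Gamma)\|\eta\|_*$. By Lemma \ref{lem:mult}, the second sum in \eqref{eq:rep} changes by at most $\tau(\sqrt q\,\Gamma+9\Delta)\|\eta\|_*\le\|\eta\|_*$. Thus $|H(x+\eta)-H(x)|\le11\|\eta\|_*$.

\emph{Step 6: Large perturbations.}
Let $y=x+\eta$ with $\|\eta\|_*>1/48$. If $\phi_i(y)>0$, then \eqref{eq:local} gives $|f(y_i)-f(x)|\le11/24+2\|\eta\|_*$. The second sum in the definition of $H$ has norm at most $1+\rho+\Delta\sqrt q\,\tau^2\le1+2\rho$. With \eqref{eq:acc}, we conclude that
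\[
|H(x+\eta)-H(x)|\le\tfrac{11}{24}+2\|\eta\|_*+1+4\rho\le\tfrac32+2\|\eta\|_*\le74\|\eta\|_* .\qedhere
\]
\end{proof}

\subsection{Smaller networks for a prescribed dampening factor}

If less dampening suffices, then the term $DM$ can be reduced in proportion.

\begin{theorem}\label{thm:tradeoff}
Let $\mani\subset\R^D$ be $(M,\delta)$-covered in dimension $d$, and let $f,C,\epsilon,V$ be as in Theorem \ref{thm:main}. Put $\Lambda=\log(3DV)$, and let $(d+\log M)/D\le\theta\le1$. There is a NN $\Phi$ with
\[
L(\Phi)\le c_{d,q}\Lambda,\qquad W(\Phi)\le c_{d,q}\Lambda^3\,(M/\theta+V)
\]
such that, for every $\sigma\ge0$ and every $\sigma$-subgaussian $\eta$,
\[
\Big(\E\sup_{x\in\mani}|\Real(\Phi)(x+\eta)-f(x)|^2\Big)^{1/2}\le\epsilon+cC\sigma\sqrt{\theta D}.
\]
\end{theorem}

The proof combines Theorem \ref{thm:main} with leverage score sampling \cite{DMM}, random projections, and the classical median trick. We use two concentration results.
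\begin{itemize}
\item \cite[Theorem 1.4]{tropp}: Let $X_j$ be independent, centred, symmetric $n\times n$ matrices with $\|X_j\|\le b$ and $\|\sum_j\E X_j^2\|\le b$. Then $\|\sum_jX_j\|\le1/50$ except with probability $2ne^{-1/(cb)}$.
\item \cite[Lemma 2.2]{DG}: Let $O$ consist of the first $s$ rows of a Haar-distributed orthogonal $B\times B$ matrix, multiplied by $\sqrt{B/s}$. Then $\E|Ow|^2=|w|^2$, and $\big||Ow|^2-|w|^2\big|\le|w|^2/50$ except with probability $2e^{-s/c}$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
We may assume $C=\delta=1$ and $\epsilon\le1$. Put $\rho=\epsilon/2000$ and $k=(d+\log M)/\theta\in[1,D]$. By the volume bound in each $T_i$, for every $r>0$ there is an $r$-net in $\mani$ that contains the centres and has at most $M+M(1+1/r)^d$ points. Let $\mathcal N$ and $\mathcal N'$ be such nets for $r=\rho$ and $r=\rho/\sqrt{2D}$. Then $|\mathcal N|\le c_dV$ and $\log|\mathcal N'|\le c_d\Lambda$. The set
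\[
S=\{z-z',\ (I-P_i)(z-z'):z,z'\in\mathcal N,\ i\le M\}
\]
has at most $c_dV^3$ elements. Its span has dimension at most $|\mathcal N|+dM\le c_dV$. Let $\Pi$ be the orthogonal projection onto this span.

\emph{Step 1: A sparse random compression.}
Let $D_0=\min\{D,k+\Lambda V\}$ and $p_j=\min\{1,D_0/D+c_d\Lambda|\Pi e_j|^2\}$, with a sufficiently large constant. Let $\xi_j$ be independent Bernoulli variables with means $p_j$. The matrix $G_0$ keeps the coordinates with $\xi_j=1$ and multiplies them by $p_j^{-1/2}$.

The matrices $X_j=(\xi_j/p_j-1)\Pi e_j(\Pi e_j)^T$ act on the span of $S$ and vanish when $p_j=1$. They satisfy the first concentration result with $b=1/(c_d\Lambda)$. So with probability at least $0.99$, $G_0$ preserves squared norms on $S$ up to a factor $1\pm1/50$. Since $\sum_jp_j\le c_dD_0$, with probability at least $0.99$ it keeps at most $c_dD_0$ coordinates.

Let $s=\lceil c_d\Lambda\rceil$ and $B=s\lceil D_0/k\rceil$. Split the kept coordinates into blocks of length $B$, padding the last block with zeros. Apply an independent copy of $O$ to each block, and call the combined matrix $G$. We have
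\begin{equation}\label{eq:G}
\|G\|^2\le\frac D{D_0}\Big\lceil\frac{D_0}k\Big\rceil\le\frac{2D}k,\qquad\E|Gw|^2=|w|^2\quad\text{for all }w\in\R^D.
\end{equation}
Call $G$ \emph{admissible} if it has at most $c_d(k+\Lambda)$ rows and $c_d\Lambda D_0$ non-zero entries, and if
\[
0.95|v|^2\le|Gv|^2\le1.05|v|^2\qquad\text{for all }v\in S .
\]
A union bound over $S$ and over the at most $D$ blocks shows that $G$ is admissible with probability at least $0.97$.

\emph{Step 2: A network for each admissible $G$.}
The set $G\mathcal N$ is weakly $(M,0.9)$-covered, with centres $Gy_i$ and subspaces $GT_i$. Indeed, the covering radius is at most $\sqrt{1.05}/4<0.3$. If $Gz,Gz'\in B_{0.9}(Gy_i)$, then $z,z'\in B_1(y_i)$, and $v=z-z'$ satisfies
\[
\dist(Gv,GT_i)^2\le|G(I-P_i)v|^2\le1.05\cdot\tfrac34|v|^2\le\tfrac89|Gv|^2 .
\]
Let $\|\cdot\|_G$ be the seminorm of this covering. The function $Gz\mapsto f(z)$ is $2$-Lipschitz. Apply Theorem \ref{thm:main}(b) to it, with $\ell=1$ and accuracy $\rho$, and compose the result with $G$. We obtain a realization $H_G$ with
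\begin{equation}\label{eq:HG}
|H_G(y)-f(z)|\le\rho+150\|G(y-z)\|_G\qquad\text{for all }z\in\mathcal N,\ y\in\R^D .
\end{equation}
It has $c_{d,q}\Lambda$ layers. Since $k\le2d\min\{\Lambda,M\}/\theta$, its number of weights is at most
\[
c_{d,q}\big(\Lambda D_0+(k+\Lambda)M+\Lambda V\big)\le c_{d,q}\Lambda^2(M/\theta+V).
\]
For inadmissible $G$, put $H_G=0$ and $\|\cdot\|_G=0$.

\emph{Step 3: The median.}
For $x'\in\mathcal N'$, fix $z(x')\in\mathcal N$ within distance $\rho$ of $x'$. By \eqref{eq:G} and Markov's inequality, with probability at least $0.97-1/16>0.9$ the matrix $G$ is admissible and $|G(x'-z(x'))|\le4\rho$. By Hoeffding's inequality and a union bound, there are an odd $n\le c_d\Lambda$ and outcomes $G_1,\dots,G_n$ such that, for each $x'\in\mathcal N'$, this event holds for at least $3n/4$ of them.

Let $\Real(\Phi)$ be the coordinatewise median of $H_{G_1},\dots,H_{G_n}$. Odd--even transposition sort computes it with $cn$ additional layers and $cqn^2$ additional weights. So $\Phi$ has the stated size.

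Let $x\in\mani$ and pass to a nearest point of $\mathcal N'$. Since $\|G_j\|\le\sqrt{2D}$, we find $z\in\mathcal N$ with $|x-z|\le2\rho$ and a set $J$ of at least $3n/4$ indices for which $G_j$ is admissible and $|G_j(x-z)|\le5\rho$. By \eqref{eq:HG},
\[
|H_{G_j}(x+\eta)-f(x)|\le753\rho+150\|G_j\eta\|_{G_j}\qquad\text{for }j\in J .
\]
In each coordinate, at least $n/2$ of the values $H_{G_j}(x+\eta)$ are at least as far from $f(x)$ as their median. At least $n/4$ of these have $j\in J$. Summing over the coordinates gives
\[
|\Real(\Phi)(x+\eta)-f(x)|\le\Big(\frac4n\sum_{j\in J}|H_{G_j}(x+\eta)-f(x)|^2\Big)^{1/2}\le\epsilon+300\Big(\frac1n\sum_{j=1}^n\|G_j\eta\|_{G_j}^2\Big)^{1/2}.
\]
The right-hand side does not depend on $x$. The vector $G_j\eta$ is $\sigma\|G_j\|$-subgaussian. So Lemma \ref{lem:noise} and \eqref{eq:G} give $\E\|G_j\eta\|_{G_j}^2\le16\theta D\sigma^2$, and the claim follows.
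\end{proof}

\section{Lower bounds for robust-to-noise neural networks}\label{sec:lower}

In this section $\eta\sim N(0,\sigma^2I_D)$, and we assume
\begin{equation}\label{eq:range}
M\ge c_0^d,\qquad M\delta^d\le1,\qquad D\ge c_0(d+\log M),
\end{equation}
where $c_0$ is a sufficiently large universal constant. The middle condition ensures that our examples fit into the unit cube, as required in \cite{LP}.

Let $\mathcal F$ be the class of smooth injective maps $F\colon B\to[0,1]^D$, defined on open balls $B\subset[0,1]^d$, such that $F$ is $c_0$-Lipschitz, $F^{-1}$ is $3$-Lipschitz, and $F(B)$ is an $(M,\delta)$-covered submanifold. For a Borel map $g\colon\R^D\to\R^d$, put
\[
\mathcal E_\sigma(g,F)=\E\sup_{t\in B}|g(F(t)+\eta)-t|^2 .
\]

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:range}, and let $\sigma,\theta,\epsilon>0$ and $W,L\in\N$.
\begin{enumerate}[(i)]
\item If $\sigma^2(d+\log M)\le\delta^2$, then there is $F\in\mathcal F$ with $\mathcal E_\sigma(g,F)\ge\sigma^2(d+\log M)/c$ for every Borel map $g$.
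\item Let $\theta D\sigma^2\le\delta^2$. Suppose that for every $F\in\mathcal F$ some NN $\Phi$ with at most $W$ weights and $L$ layers satisfies $\mathcal E_\sigma(\Real(\Phi),F)\le\theta\,\E|\eta|^2$. Then
\[
W\ge\frac1{100\,\theta}\qquad\text{and}\qquad W\big(L\log(2W)+\log D\big)\ge\frac M{c_d\,\theta}.
\]
\item Let $\epsilon\le\delta$. Suppose that every $1$-Lipschitz function from a $d$-dimensional $(M,\delta)$-covered submanifold of $[0,1]^D$ to $[0,1]$ is uniformly $\epsilon$-close to the realization of a NN with at most $W$ weights and $L$ layers. Then
\[
W\min\{L\log(2W),W\}\ge M(\delta/\epsilon)^d/c_d .
\]
\end{enumerate}
\end{theorem}

Part (ii) requires dampening at only one noise level, which may be arbitrarily small. Part (iii) is Yarotsky's argument \cite{Y17}, included to complete the comparison with Section \ref{sec:approx}.

\begin{corollary}\label{cor:law}
Assume \eqref{eq:range}, $0<\epsilon\le\delta/2$ and $c_0(d+\log M)/D\le\theta\le1$. Put $V=M(3\delta/\epsilon)^d$ and $\Lambda=\log(3DV)$. Call $(W,L)$ \emph{sufficient} if, for every $d$-dimensional $(M,\delta)$-covered submanifold $\mani\subset[0,1]^D$ and every $3$-Lipschitz $f\colon\mani\to[0,1]^d$, some NN $\Phi$ with at most $W$ weights and $L$ layers satisfies
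\[
\Big(\E\sup_{x\in\mani}|\Real(\Phi)(x+\eta)-f(x)|^2\Big)^{1/2}\le\epsilon+\big(\theta\,\E|\eta|^2\big)^{1/2}\qquad\text{for all }\sigma\ge0 .
\]
\begin{enumerate}
\item Every sufficient pair has $WL\ge(M/\theta+V)/(c_d\Lambda)$. Some sufficient pair has $W\le c_d\Lambda^3(M/\theta+V)$ and $L\le c_d\Lambda$.
\item Let $\theta=c_0(d+\log M)/D$. The least $W$ in a sufficient pair is of order $D+\epsilon^{-d/2}$, with constants depending only on $d$, $M$ and $\delta$.
\end{enumerate}
\end{corollary}

\begin{remark}
\begin{enumerate}
\item Take $\delta$ of order $\epsilon$ and $M$ of order $\epsilon^{-d}$. Then optimal dampening at logarithmic depth costs $D\epsilon^{-d}$ weights, up to logarithms. So bi-Lipschitz bounds on the forward operator alone do not make the costs of $D$ and $\epsilon$ additive at this depth.
\item We do not determine the exact logarithmic factors or the dependence of the size on $d$. We also leave open whether networks of polynomial depth can reduce the term $M/\theta$ when $M$ grows.
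\end{enumerate}
\end{remark}

We prepare the proofs with a counting lemma and a family of forward operators.

\subsection{Counting sign patterns}

\begin{lemma}\label{lem:count}
Let $z_1,\dots,z_n\in\R^D$ and $b_1,\dots,b_n\in\R$. Suppose that the NNs with scalar output, at most $W$ weights and at most $L$ layers produce at least $2^{n/2}$ different sets $\{j:\Real(\Phi)(z_j)>b_j\}$. Then
\[
n\le cW\big(\min\{L\log(2W),W\}+\log D\big).
\]
\end{lemma}

\begin{proof}
Absorb hidden neurons without incoming edges into the biases of the next layer, and delete neurons that do not feed the output. What is left is a graph with at most $W$ edges and $W+1$ computing units. There are at most $(2W+D)^{cW}$ such graphs. Treat $b_j$ as one more input, connected to the output unit.

By \cite{BHLM}, a fixed ReLU architecture with $p$ parameters, $L$ layers and $u$ units has VC-dimension at most $cp\min\{L\log(2p),u\}$. For our graphs, this is at most $v=\lceil cW\min\{L\log(2W),W\}\rceil$. If $n>v$, then the Sauer--Shelah lemma gives $2^{n/2}\le(2W+D)^{cW}(en/v)^v$. Since $v\log_2(en/v)\le n/4+cv$, the claim follows.
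\end{proof}

\subsection{A family of forward operators}

Let $r=c_1\delta$ and $R=\delta M^{1/d}/(16\lambda)$. The universal constants are chosen in the order $\lambda$, $c_1$, $c_0$, each sufficiently large. Let $B$ be the ball of radius $R$ around the centre $t_0$ of $[0,1]^d$. Let $t_1,\dots,t_m$ be a maximal $4r$-separated subset of $B_{R/2}(t_0)$. By \eqref{eq:range} and the volume bounds,
\begin{equation}\label{eq:m}
4r\le R\le1/2,\qquad M/(128\lambda c_1)^d\le m\le M .
\end{equation}
In particular, $m$ exceeds any prescribed universal constant if $c_0$ is large.

Fix a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $w_i(t)=\chi(|t-t_i|/r)(t-t_i)$ and $D_1=D-d$, and let $\mathbf 1$ denote a vector of ones. For a tuple $U=(U_1,\dots,U_m)$ of $D_1\times d$ matrices, define
\[
F_U(t)=\Big(t-\sum_iw_i(t),\ \tfrac12\mathbf 1+\sum_iU_iw_i(t)\Big)\in\R^d\times\R^{D_1},\qquad t\in B .
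\]
The points $p_i=(t_i,\frac12\mathbf 1)$ do not depend on $U$, and
\begin{equation}\label{eq:flat}
F_U(t_i+v)=p_i+(0,U_iv)\qquad\text{for }|v|\le r .
\end{equation}
Call $U$ \emph{regular} if, for all $i\ne j$, the singular values of the $D_1\times2d$ matrix $[U_i\ U_j]$ lie in $[1/2,2]$. Call a random $U$ \emph{Gaussian} if its entries are independent $N(0,1/D_1)$ variables.

\begin{lemma}\label{lem:family}
A Gaussian $U$ is regular with probability at least $0.99$. If $U$ is regular, then $F_U\in\mathcal F$.
\end{lemma}

\begin{proof}
By \cite[Theorem II.13]{DS}, the singular values of $[U_i\ U_j]$ are within $\sqrt{2d/D_1}+1/4$ of $1$, except with probability $2e^{-D_1/32}$. The first claim follows from \eqref{eq:range} and a union bound.

Let $U$ be regular. At any point, at most one $w_i$ is non-zero. The first block of $F_U(t)$ is a convex combination of $t$ and some $t_i$, and the second block is within $4r$ of $\frac12\mathbf 1$. Hence $F_U(B)\subset[0,1]^D$. For $t,t'\in B$, at most two of the vectors $v_i=w_i(t)-w_i(t')$ are non-zero. Therefore
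\[
|t-t'|\le\Big|t-t'-\sum_iv_i\Big|+2\sqrt2\,\Big|\sum_iU_iv_i\Big|\le3|F_U(t)-F_U(t')| .
\]
The first and second derivatives of $w_i$ have operator norms at most $c$ and $c/r$, where $c$ depends only on $\chi$. So $F_U$ is $\lambda$-Lipschitz and $F_U'$ is $\lambda/r$-Lipschitz for a universal $\lambda\ge3$. Proposition \ref{prop:forward} applies if $c_1\ge2\lambda^3$, because $(1+8\lambda R/\delta)^d=(1+M^{1/d}/2)^d\le M$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Part (i).} Let $U$ be Gaussian, and let $\Pi_i$ be the orthogonal projection onto $\{0\}\times\ran U_i$. Let $\bar\eta$ consist of the last $D_1$ coordinates of $\eta$, and put $X_i=|\Pi_i\eta|/|\bar\eta|$. Given $\eta$, the $X_i$ are independent. Given $U$, each $X_i$ is independent of $|\bar\eta|$. In both situations, $X_i^2$ has the law of $Y_d/Y_{D_1}$, where $Y_n$ is the sum of the squares of the first $n$ terms of a standard Gaussian sequence.

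Choose $\alpha<\alpha'$ with $\PP(X_i\ge\alpha)=2/m$ and $\PP(X_i\ge\alpha')=1/m$, and put $\nu=d+\log m$. Standard $\chi^2$ estimates give
\[
\PP\big(Y_{D_1}\notin[D_1/2,2D_1]\big)\le\frac1{2m},\qquad\PP(Y_d\ge c\nu)\le\frac1{2m},\qquad\PP(Y_d\ge\nu/c)\ge\frac3m .
\]
For the last one, use $\PP(Y_d\ge d/c)\ge1/2$ and, for large $m$, $\PP(Y_1\ge\log m)\ge3/m$. It follows that $\nu/c\le D_1\alpha^2\le D_1\alpha'^2\le c\nu$, with $c$ independent of $c_1$. Define
\[
A_i=\big\{\eta:\alpha\le X_i\le\alpha',\ \sigma^2D_1/2\le|\bar\eta|^2\le2\sigma^2D_1\big\},\qquad N(\eta)=\#\{i:\eta\in A_i\}.
\]
For every regular $U$ we have $\E_\eta N\ge1/2$. Given $\eta$, the variable $N$ is zero or binomial with parameters $m$ and $1/m$. So $\E_U\E_\eta N^2\le2$, and we can fix a regular $U$ with $\E_\eta N^2\le4$.

Let $g$ be arbitrary, and put $E(\eta)=\sup_t|g(F_U(t)+\eta)-t|$. For $\eta\in A_i$, write $\Pi_i\eta=(0,U_iv)$. Then $|v|\le2|\Pi_i\eta|\le c\sigma\sqrt\nu\le r$, provided that $c_1$ is large. The reflection $S_i=I-2\Pi_i$ preserves $A_i$ and the law of $\eta$. By \eqref{eq:flat},
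\[
F_U(t_i-v)+\eta=F_U(t_i+v)+S_i\eta .
\]
Hence, on $A_i$,
\[
E(\eta)+E(S_i\eta)\ge2|v|\ge|\Pi_i\eta|\ge b:=\alpha\sigma\sqrt{D_1/2}.
\]
Integrating over $A_i$ and summing over $i$ gives $2\,\E_\eta[EN]\ge b\,\E_\eta N\ge b/2$. By the Cauchy--Schwarz inequality, $\E_\eta E^2\ge b^2/64\ge\sigma^2\nu/c$. Finally, $\nu\ge(d+\log M)/c$ by \eqref{eq:m}.

\medskip
\emph{Part (ii).} Put $a=10\sigma\sqrt{\theta D}\le10\delta\le r$. Let $\Phi_F$ be the NN assigned to $F\in\mathcal F$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\PP\big(|\Real(\Phi_F)(F(t)+\eta)-t|\ge a\big)\le0.01\qquad\text{for every }t .
\end{equation}

For the first bound, let $F(t)=\frac12\mathbf 1+Q(t-t_0)$ on $B$, where $Q$ is a linear isometry with first column $D^{-1/2}\mathbf 1$. Then $F\in\mathcal F$ by Proposition \ref{prop:forward}. The NN $\Phi_F$ reads at most $W$ coordinates. On these coordinates, the data for $t=t_0\pm ae_1$ are Gaussian with means at distance at most $2a\sqrt{W/D}$. Their total variation distance is thus at most $2a\sqrt{W/D}/(\sigma\sqrt{2\pi})\le8\sqrt{\theta W}$. By \eqref{eq:markov}, it is at least $0.98$. So $\theta W\ge1/100$.

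For the second bound, put
\[
\gamma^2=\frac{a^2}{D_1},\qquad s^2=\gamma^2+\sigma^2,\qquad n=\Big\lfloor\frac{s^2}{\gamma^2}\Big\rfloor\ge\frac{\sigma^2}{\gamma^2}\ge\frac1{200\,\theta}.
\]
For $i\le m$ and $j\le n$, draw uniform signs $\xi_{ij}$ and vectors $z'_{ij}\sim N(0,\sigma^2I_d)$, $z_{ij}\sim N(0,s^2I_{D_1})$ and $g_i\sim N(0,I_{D_1})$, all independently. The points
\[
Z_{ij}=p_i+(z'_{ij},z_{ij})
\]
are independent of the signs. Define
\[
\omega_i=\frac{\gamma^2}{s^2}\sum_{j=1}^n\xi_{ij}z_{ij}+\gamma\sqrt{1-\frac{n\gamma^2}{s^2}}\;g_i,\qquad\eta_{ij}=(z'_{ij},\,z_{ij}-\xi_{ij}\omega_i).
\]
Let $U_i$ have first column $\omega_i/a$, and fill its other columns with further independent $N(0,1/D_1)$ variables.

Condition on $\xi=(\xi_{ij})$. All remaining variables are then jointly Gaussian, with
\[
\operatorname{Cov}(\omega_i)=\gamma^2I,\qquad\operatorname{Cov}(z_{ij},\omega_i)=\xi_{ij}\gamma^2I .
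\]
So $z_{ij}-\xi_{ij}\omega_i$ is uncorrelated with $U$ and has covariance $(s^2-\gamma^2)I=\sigma^2I$. Thus, given $\xi$, the tuple $U$ is Gaussian, the family $(\eta_{ij})$ is independent of $U$, and each $\eta_{ij}$ has law $N(0,\sigma^2I_D)$. The $\eta_{ij}$ depend on each other, but only their individual laws will be used. By \eqref{eq:flat},
\[
Z_{ij}=F_U(t_i+\xi_{ij}ae_1)+\eta_{ij}.
\]

Say that a NN with scalar output \emph{errs at $(i,j)$} if $\xi_{ij}\big(\Real(\Phi)(Z_{ij})-\langle t_i,e_1\rangle\big)\le0$. Let $\operatorname{err}(Z,\xi)$ be the least fraction of errors among NNs with at most $W$ weights and $L$ layers. It is upper semicontinuous in $Z$, hence measurable. Given $\xi$ and a regular $U$, \eqref{eq:markov} shows that the first output of $\Phi_{F_U}$ errs at each $(i,j)$ with probability at most $0.01$. With Lemma \ref{lem:family}, we get $\E\operatorname{err}(Z,\xi)\le0.02$.

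Since $Z$ and $\xi$ are independent, we can fix $Z$ with $\E_\xi\operatorname{err}(Z,\xi)\le0.02$. Then at least half of all sign vectors are within Hamming distance $0.04\,mn$ of a pattern produced by one of the NNs. The binary entropy of $0.04$ is less than $1/4$, so a Hamming ball of this radius has at most $2^{mn/4}$ elements. The NNs therefore produce at least $2^{3mn/4-1}\ge2^{mn/2}$ patterns. Lemma \ref{lem:count} and $mn\ge M/(c_d\theta)$ complete the proof.

\medskip
\emph{Part (iii).} By Proposition \ref{prop:forward}, $B\times\{0\}$ is an $(M,\delta)$-covered submanifold. It contains a $4\epsilon$-separated set of at least $(R/(4\epsilon))^d$ points. Every assignment of the values $\frac12\pm2\epsilon$ to these points extends to a $1$-Lipschitz function into $[0,1]$. So the NNs, restricted to their first $d$ inputs, produce all patterns with threshold $\frac12$. Apply Lemma \ref{lem:count} with $d$ in place of $D$.
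\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
The first upper bound is Theorem \ref{thm:tradeoff}, applied with $\theta/c_0$. The second is Theorem \ref{thm:main}(b) with $\ell=\sqrt V$.

Let $(W,L)$ be sufficient. Taking $\sigma=0$ shows that Theorem \ref{thm:lower}(iii) applies. Next take $f=F^{-1}$ and choose $\sigma$ with $\theta D\sigma^2=\epsilon^2$. Then $\mathcal E_\sigma(\Real(\Phi),F)\le4\theta D\sigma^2\le\delta^2$, so Theorem \ref{thm:lower}(ii) applies with $4\theta$. We obtain
\[
WL\log(2WD)\ge(M/\theta+V)/c_d,\qquad W\ge(1/\theta+\sqrt V)/c_d .
\]
Either $W\ge M/\theta+V$ or $\log(2WD)\le c\Lambda$. So the first inequality gives the first lower bound, and the second inequality gives the second.
\end{proof}

\end{document}
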